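\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\bF}{\mathbf F}
\newcommand{\bC}{\mathbf C}
\newcommand{\bO}{\mathbf O}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cQ}{\mathcal Q}
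\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Large deviations of convex penalized linear regression\\ with rotationally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector $\bx_0\in\R^N$ is estimated from $\by=\bF\bx_0+\bw$ by least squares with a separable convex penalty, where $\bF$ is rotationally invariant and $\bw$ is Gaussian. The replica formula gives the typical value of the error as $N\to\infty$. We determine the probability of every other value: the squared error, and all coordinate averages of the estimator, satisfy a large deviation principle with an explicit finite-dimensional rate function. The penalty need not be smooth or strongly convex, and $\bF$ may be singular and have outlying singular values. The replica formula is the unique zero of the rate function. Away from that zero, a single singular value can change the answer. For the underdetermined LASSO we find a power-law tail and compute its exponent. The proof evaluates the exact finite-size law of the estimator and uses no message-passing iteration.
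\end{abstract}

\section{Introduction}

Ridge regression, the LASSO and the elastic net are instances of the problem
\begin{equation}\label{problem}
\bx^*=\argmin_{\bx\in\R^N}\ \frac12\|\by-\bF\bx\|^2+\sum_{i=1}^N f(x_i),
\end{equation}
where $\bF\in\R^{M\times N}$ is known and $f:\R\to\R\cup\{+\infty\}$ is proper, closed and convex. We take
\begin{equation}
\by=\bF\bx_0+\bw,\qquad \bw\sim\mathcal N(0,\Delta\,\Id),\quad \Delta>0,
\end{equation}
and measure the quality of $\bx^*$ by the random variable
\begin{equation}
\mathrm{MSE}_N=\frac1N\|\bx^*-\bx_0\|^2 .
\end{equation}
The matrix $\bF$ is independent of $\bw$ and rotationally invariant on the right. This means that $\bC=\bF^T\bF=\bO^T\Lambda\bO$, where $\bO$ is Haar distributed on the orthogonal group and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_N)$ is deterministic.

The main theorem of Gerbelot, Abbara and Krzakala \cite{GAK} identifies the limiting error with the solution of the replica equations. It also gives the limiting distribution of the entries of $\bx^*$ when $f$ contains a large enough ridge term. That theorem and its successors \cite{LS,TYR} are laws of large numbers. They do not say how likely it is that one draw of the matrix and the noise gives, for example, twice the predicted error. This paper computes the function $I$ for which
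\[
\PP(\mathrm{MSE}_N\approx t)=\exp\{-N I(t)+o(N)\}.
\]

\subsection{Main contributions}
\begin{itemize}
\item We prove a large deviation principle, with matching upper and lower bounds, for coordinate averages of the signal, the estimator and its subgradient (Theorem \ref{thm:ldp}). It includes the squared error and the size of the support.
\item We show that the rate function has exactly one zero, given by the replica formula (Theorem \ref{thm:zero}). The limits stated in \cite{GAK} follow with exponential concentration and without an added ridge term.
\item We find the tail of the LASSO error (Theorem \ref{thm:tail}). If the spectrum of $\bC$ reaches zero, then $I(t)\sim\frac\rho2\log t$, where $\rho$ is the mass of the limiting spectral law on $(0,\infty)$. Otherwise $I$ grows at least linearly. One eigenvalue suffices to pass from one case to the other.
\end{itemize}

\subsection{Related works}

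\paragraph{Typical errors ---}
For Gaussian matrices the limiting risk is known from \cite{BM,TAH}, and exponential concentration bounds for the LASSO from \cite{MM}. For rotationally invariant matrices it was predicted by the replica method \cite{VKC}. The approach of \cite{GAK} combines vector approximate message-passing (VAMP) \cite{RSF} with a continuation in the ridge parameter. Li and Sur \cite{LS} gave a proof that avoids this continuation, under further conditions on the penalty. Tan, Yang and Rush \cite{TYR} treat general convex penalties with any positive ridge term. Universality of the limit is studied in \cite{DSL}, and concentration of VAMP iterates in \cite{CR}. The limit in Theorem \ref{thm:zero} is the one found in these works. What is new here is the exact exponential rate at every other value.

\paragraph{Rate functions in regression ---}
Kac--Rice formulas were applied to empirical risks with Gaussian data in \cite{MBB}. Asgari, Montanari and Saeed \cite{AMS} use them to obtain large deviation upper bounds for smooth problems with Gaussian data, and read the typical behavior from the zero of the bound. Theorem \ref{thm:zero} follows this last idea. Bartolucci et al.\ \cite{BCCV} compute rate functions for the quality of the fit, the LASSO included, by methods of statistical physics. We know of no earlier two-sided large deviation principle for the error of \eqref{problem} with a general penalty and spectrum.

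\paragraph{Exact densities and spherical integrals ---}
For a fixed design, Zhou \cite{Zhou} obtained the joint density of the LASSO and its subgradient by inverting the optimality condition; see also \cite{ES}. We start from the same change of variables. Averaging its Jacobian over rotations is a computation from finite free probability \cite{MSS}. Finite-rank spherical integrals were evaluated in \cite{GM,GH}. Ours involves both $\bC$ and $\bC^{-1}$, with $\bC$ possibly singular, so we evaluate it directly. The effect of outliers on large deviations of weighted sums is known from \cite{BGR,MNP}.

\section{Main Results}

The signal and the spectrum are deterministic, and probabilities refer to $(\bO,\bw)$. Random signals or spectra are covered after conditioning on them. We assume the following as $N\to\infty$.
\begin{itemize}
\item[(A1)] The empirical law of $\bx_0$ converges in Wasserstein-2 distance to a law $p_0$. We write $X_0\sim p_0$.
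\item[(A2)] The empirical law $\mu_N$ of the $\lambda_j$ converges weakly to $\mu$, with $\rho=\mu((0,\infty))>0$. The set $\{\lambda_1,\dots,\lambda_N\}$ converges in Hausdorff distance to a compact set $K$.
\item[(A3)] The function $f$ is not affine and its domain is not a single point. If $0\in K$, then $f$ has exactly one minimizer.
\end{itemize}
The set $K$ contains the support of $\mu$ and records the outliers. The number $M$ of observations enters only through the spectrum.

\subsection{Main theorem}

Let $\Gamma=\{(x,s):s\in\partial f(x)\}$ and $\bs^*=\bF^T(\by-\bF\bx^*)$, so that $(x_i^*,s_i^*)\in\Gamma$. With $\eta=\prox_f$, the curve $\Gamma$ is parametrized by $v=x+s\in\R$ through $x=\eta(v)$. On $\Omega=\Gamma\times\{0,1\}$, with points $\omega=(x,s,\sigma)$, define the measure
\begin{equation}
dm=\eta'(v)\,dv\quad\text{on }\{\sigma=1\},\qquad dm=(1-\eta'(v))\,dv\quad\text{on }\{\sigma=0\}.
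\end{equation}
Thus $m$ is $dx$ on one copy of $\Gamma$ and $ds$ on the other. Both copies have positive mass by (A3).

A \emph{test function} is a Borel map $\psi:\R\times\Gamma\to\R^d$ such that, for some $C$,
\begin{align*}
|\psi(x_0,x,s)|&\le C(1+x_0^2+x^2+s^2),\\
|\psi(x_0,x,s)-\psi(x_0',x,s)|&\le C|x_0-x_0'|(1+|x_0|+|x_0'|+|x|+|s|).
\end{align*}
Put $\Psi_N=\frac1N\sum_i\psi(x_{0,i},x_i^*,s_i^*)$. The choice $\psi=(x-x_0)^2$ gives $\mathrm{MSE}_N$, and $\psi=\mathbf 1\{x\ne0\}$ gives the fraction of selected variables.

The rate function has three terms. Their arguments are a positive semidefinite matrix $Q=\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$, a number $\kappa\in[0,1]$ and a vector $t\in\R^d$. Write $\zeta=(x-x_0,s)^T$ and $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. For a symmetric $2\times2$ matrix $L$, set
\[
P_L(\lambda)=L_{11}-2\lambda L_{12}+\lambda^2L_{22}+\Delta\lambda\det L ,
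\]
and let $\cL$ be the open set of $L$ such that $P_L(\lambda)>0$ and $\Delta L_{11}+\lambda>0$ for all $\lambda\in K$. Define
\begin{subequations}\label{terms}
\begin{align}
\Sigma(Q,\kappa,t)&=\inf_{L,z,\ell}\Big\{\tfrac12\tr(LQ)-\kappa\log z+\ell\cdot t
+\int p_0(dx_0)\log\int z^\sigma e^{-\frac12\zeta^TL\zeta-\ell\cdot\psi}\,dm\Big\},\label{Sigma}\\
J(Q)&=\tfrac12\inf_{L\in\cL}\Big\{\tr(LQ)-\int\log P_L\,d\mu\Big\}-\tfrac12\log(2\pi\det Q)-1,\qquad Q\succ0,\label{J}\\
h(\kappa)&=\inf_{z>0}\Big\{\int\log(1+z\lambda)\,\mu(d\lambda)-\kappa\log z\Big\}-H(\kappa).\label{h}
\end{align}
\end{subequations}
In \eqref{Sigma}, $L$ is any symmetric matrix, $z>0$ and $\ell\in\R^d$. The functions $\Sigma$ and $h$ may equal $-\infty$ but not $+\infty$. Let $\cQ=\{Q\succeq0:b>0\}$ if $0\in K$, and $\cQ=\{Q\succeq0\}$ otherwise.

\begin{theorem}\label{thm:ldp}
Assume (A1)--(A3). For large $N$, problem \eqref{problem} almost surely has a unique solution. The function $J$ has a finite continuous extension to $\cQ$. For every test function $\psi$, the function
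\begin{equation}\label{rate}
I_\psi(t)=-\sup_{Q\in\cQ,\ \kappa\in[0,1]}\big\{\Sigma(Q,\kappa,t)+J(Q)+h(\kappa)\big\}
\end{equation}
is nonnegative and has compact sublevel sets, and for every Borel set $B\subset\R^d$,
\[
-\inf_{\operatorname{int}B}I_\psi\le\liminf_{N\to\infty}\frac1N\log\PP(\Psi_N\in B)
\le\limsup_{N\to\infty}\frac1N\log\PP(\Psi_N\in B)\le-\inf_{\overline B}I_\psi .
\]
\end{theorem}

The next result relates \eqref{rate} to the replica formula. Given $A_1,A_2,\tau_1,\tau_2>0$ and $Z\sim\mathcal N(0,1)$ independent of $X_0$, put
\[
V=\frac1{A_1+A_2},\qquad Y=X_0+\sqrt{\tau_1}\,Z,\qquad \hat X=\prox_{f/A_1}(Y).
\]
The fixed point equations of the state evolution of VAMP are
\begin{subequations}\label{SE}
\begin{gather}
\frac1{A_1}\E\big[\prox'_{f/A_1}(Y)\big]=\int\frac{\mu(d\lambda)}{\lambda+A_2}=V,\label{SE1}\\
\E\big[(\hat X-X_0)^2\big]=\int\frac{\Delta\lambda+A_2^2\tau_2}{(\lambda+A_2)^2}\,\mu(d\lambda)=V^2(A_1^2\tau_1+A_2^2\tau_2).\label{SE2}
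\end{gather}
\end{subequations}
Eliminating $A_2$ and $\tau_2$ gives the replica equations in their $R$-transform form \cite[Appendix C.5]{GAK}.

\begin{theorem}\label{thm:zero}
Assume (A1)--(A3). If $f$ is a quadratic polynomial, assume also that $p_0$ is not a point mass. Then \eqref{SE} has exactly one solution in $(0,\infty)^4$. For every test function, the only zero of $I_\psi$ is
\[
t_*=\E\,\psi\big(X_0,\hat X,A_1(Y-\hat X)\big).
\]
Hence $\limsup\frac1N\log\PP(|\Psi_N-t_*|\ge\eps)<0$ for all $\eps>0$, and $\Psi_N\to t_*$ almost surely.
\end{theorem}

\subsection{Applications}\label{sec:appl}

\paragraph{Tail of the LASSO error ---}
Let $I$ be the rate function of $\mathrm{MSE}_N$.
\begin{theorem}\label{thm:tail}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $f=\theta|\cdot|$ with $\theta>0$, and $0\in K$, then $\displaystyle\lim_{t\to\infty}I(t)/\log t=\rho/2$.
\item[(ii)] If $0\notin K$, or if $f$ is strongly convex, then $\displaystyle\liminf_{t\to\infty}I(t)/t>0$.
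\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:tail}. In case (i), a large error $t$ has probability roughly $t^{-\rho N/2}$. The exponent does not depend on the signal, the noise level or $\theta$. Any added ridge term removes this power law.

\paragraph{Effect of one eigenvalue ---}
Compare the LASSO with an $N\times N$ Haar matrix and with the same matrix after deleting one row. Both have $\mu=\delta_1$, hence the same replica prediction. The first has $K=\{1\}$, and $I$ grows at least linearly. The second has $K=\{0,1\}$, and $I(t)\sim\frac12\log t$. So the rate function cannot be written in terms of $\mu$ alone.

\paragraph{Row orthogonal matrices ---}
Let $\bF\bF^T=\Id$ and $M/N\to\alpha\in(0,1)$. Then $h(\kappa)=\alpha H(\kappa/\alpha)-H(\kappa)$ for $\kappa\le\alpha$. With $D(y)=\alpha\log\frac\alpha y+(1-\alpha)\log\frac{1-\alpha}{1-y}$,
\[
J(Q)=-\frac c\Delta-\frac{c^2}{2\Delta b}
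-\frac12\min_{0<y<1}\Big\{\log(2\pi\Delta y)+\frac b{\Delta y}+D(y)\Big\}
-\frac12\min_{0<y<1}\Big\{\frac{y\det Q}{\Delta b}+D(y)\Big\}.
\]
This follows from Laplace's method in \eqref{GN} below, where the integrand now depends only on two independent beta variables.

\subsection{Sketch of Proof}
The proof has three steps. (i) The optimality condition expresses the noise as a function of $(\bx^*,\bs^*)$. This gives their exact law, as a density with respect to $m^{\otimes N}$. (ii) After averaging over $\bO$, the density depends to exponential order only on a $2\times2$ Gram matrix $Q$ and on the fraction $\kappa$ of marks $\sigma_i=1$. Its Gaussian factor contributes $J(Q)$ and its Jacobian contributes $h(\kappa)$. (iii) The volume of the configurations with given $(Q,\kappa,t)$ contributes $\Sigma$. For Theorem \ref{thm:zero}, we exhibit multipliers in \eqref{terms} at which the three expressions sum to zero. At a zero of the rate function these multipliers are optimal, and their optimality conditions are \eqref{SE}.

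\section{The exact law of the estimator}\label{sec:law}

From now on $N$ is large, and $C$ denotes a positive constant independent of $N$ that may change from line to line. Given $\bF$, the vector $\bF^T\bw$ has law $\mathcal N(0,\Delta\bC)$. We may therefore assume that $\bx^*$ minimizes
\begin{equation}\label{reduced}
\tfrac12\big\|\sqrt\Delta\,\bG-\bC^{1/2}(\bx-\bx_0)\big\|^2+\sum_if(x_i),
\end{equation}
where $\bG\sim\mathcal N(0,\Id_N)$ is independent of $\bO$. The optimality condition is
\begin{equation}\label{KKT}
\bC(\bx^*-\bx_0)+\bs^*=\sqrt\Delta\,\bC^{1/2}\bG,\qquad (x_i^*,s_i^*)\in\Gamma .
\end{equation}

\paragraph{The density ---}
For a configuration in $\Omega^N$, put $\be=\bx-\bx_0$ and $S=\{i:\sigma_i=1\}$. Its Gram matrix $Q$ has entries $a=\|\be\|^2/N$, $b=\|\bs\|^2/N$ and $c=\be\cdot\bs/N$. If $\Lambda$ is invertible, define
\begin{equation}\label{W1}
W(\be,\bs,S)=\E\big[\phi_{\Delta\bC}(\bC\be+\bs)\det\bC_{SS}\big],
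\end{equation}
where $\phi_{\Delta\bC}$ is the density of $\mathcal N(0,\Delta\bC)$ and the empty determinant is $1$.

A second expression makes sense for all $\Lambda\neq0$, provided $\bs\ne0$. Let $\bg$ be uniform on the unit sphere, and set
\[
q=\Delta\,\bg^T\Lambda\bg,\qquad \bu=\Lambda^{1/2}\bg/\|\Lambda^{1/2}\bg\| .
\]
Given $\bg$, draw $\bO$ from the Haar measure conditioned on $\bO\bs=\|\bs\|\bu$, and set $\bC=\bO^T\Lambda\bO$. Writing $\E_\bs$ for this expectation, define
\begin{equation}\label{W2}
W(\be,\bs,S)=\E_\bs\Big[(2\pi q)^{-N/2}\exp\Big(-\frac{Nb}{2q}-\frac{Nc}\Delta-\frac{\be^T\bC\be}{2\Delta}\Big)\det\bC_{SS}\Big].
\end{equation}
If $0\in K$, the set $\{\bs=0\}$ is $m^{\otimes N}$-null by (A3). So $W$ is always defined almost everywhere.

\begin{proposition}\label{prop:law}
The minimizer $\bx^*$ exists and is almost surely unique. Formulas \eqref{W1} and \eqref{W2} agree when both apply. The measure $\PP_N=W\,dm^{\otimes N}$ is a probability measure, and its $(\bx,\bs)$-marginal is the law of $(\bx^*,\bs^*)$.
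\end{proposition}
\noindent\emph{Proof.} This is proved in Appendix \ref{app:law}.

\paragraph{Exponential order of the density ---}
The quantity $J_N(Q)=\frac1N\log W(\be,\bs,\emptyset)$ depends only on $Q$. For $b>0$ put $\beta=c/\sqrt b$ and $\gamma=\sqrt{a-\beta^2}$. Under $\E_\bs$ we have $\bO\be=\sqrt N(\beta\bu+\gamma\bu')$, where $\bu'$ is, given $\bg$, a uniform unit vector orthogonal to $\bu$. Thus $J_N(Q)=-c/\Delta+G_N(b,\beta,\gamma)$, with
\begin{equation}\label{GN}
G_N(b,\beta,\gamma)=\frac1N\log\E\Big[(2\pi q)^{-N/2}\exp\Big(-\frac{Nb}{2q}-\frac N{2\Delta}\|\Lambda^{1/2}(\beta\bu+\gamma\bu')\|^2\Big)\Big].
\end{equation}
Below, $\lambda_*>0$ is any number that is not an atom of $\mu$ and has $\rho_*=\mu((\lambda_*,\infty))>0$. We put $n=\#\{j:\lambda_j>\lambda_*\}$, so that $n/N\to\rho_*$.

\begin{lemma}\label{lem:J}
(i) $J$ has a finite continuous extension to $\cQ$, and $J_N\to J$ uniformly on compact subsets of $\cQ$.

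(ii) For $Q\in\cQ$ and $Q'\succeq0$, we have $J((1-\eps)Q+\eps Q')\ge J(Q)-O(\eps)$ as $\eps\downarrow0$.

(iii) For $b>0$, with an absolute constant $C$,
\begin{equation}\label{crude}
e^{NJ_N(Q)}\le Ce^{-Nc/\Delta}\Big(1+\frac{\lambda_*\gamma^2}{2\Delta}\Big)^{-(n-1)/2}\prod_{j=1}^N(b+\Delta\lambda_j)^{-1/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:det}
(i) Along any sequence of configurations whose Gram matrices tend to $Q\in\cQ$ and for which $|S|/N\to\kappa$,
\[
\limsup\frac1N\log W(\be,\bs,S)\le J(Q)+h(\kappa).
\]
If $b>0$ and $0<\kappa<\rho$, the limit exists and equals the right side.

(ii) $h$ is upper semicontinuous, finite on $[0,\rho)$ and equal to $-\infty$ on $(\rho,1]$. If $h(\kappa)$ is finite and $0<\kappa'<\rho$, then $h((1-\eps)\kappa+\eps\kappa')\ge h(\kappa)-O(\eps)$.
\end{lemma}
\noindent\emph{Proof.} The two lemmas are proved in Appendices \ref{app:J} and \ref{app:det}.

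\paragraph{Volume and tightness ---}
Set $T(x_0,\omega)=(\zeta\zeta^T,\sigma,\psi)$ and $T_N=\frac1N\sum_iT(x_{0,i},\omega_i)$. Under $\PP_N$, the vector $T_N$ lies almost surely in $\cX=\cQ\times[0,1]\times\R^d$, and its last component has the law of $\Psi_N$. We write $\xi=(Q,\kappa,t)$.

Let $\cM$ be the set of probability measures $\nu=\varrho\,d(p_0\otimes m)$ on $\R\times\Omega$ with first marginal $p_0$, finite second moments, and finite entropy $\Ent(\nu)=-\int\log\varrho\,d\nu$.

\begin{lemma}\label{lem:vol}
The function $\Sigma$ is concave and upper semicontinuous, and
\begin{equation}\label{envelope}
\Sigma(\xi)=\lim_{\delta\downarrow0}\ \sup\{\Ent(\nu):\nu\in\cM,\ |\nu(T)-\xi|<\delta\}.
\end{equation}
Moreover, both the $\liminf$ and the $\limsup$ in $N$ of $\frac1N\log m^{\otimes N}(|T_N-\xi|<\delta)$ tend to $\Sigma(\xi)$ as $\delta\downarrow0$.
\end{lemma}

\begin{lemma}\label{lem:tight}
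For each $A>0$ there is a compact set $\mathcal K\subset\cX$ such that $\PP_N(T_N\notin\mathcal K)\le e^{-AN}$ for large $N$. If $0\notin K$ or $f$ is strongly convex, then $\mathrm{MSE}_N\le C(1+\|\bG\|^2/N)$.
\end{lemma}
\noindent\emph{Proof.} The two lemmas are proved in Appendices \ref{app:vol} and \ref{app:tight}.

\section{Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}

Uniqueness and the extension of $J$ are contained in Proposition \ref{prop:law} and Lemma \ref{lem:J}. We prove that $T_N$ satisfies the large deviation principle on $\cX$ with the lower semicontinuous rate function
\[
\cI(\xi)=-\Sigma(\xi)-J(Q)-h(\kappa).
\]

\paragraph{Local bounds ---}
The probability $\PP_N(|T_N-\xi|<\delta)$ is the integral of $W$ over that event. Lemma \ref{lem:det}(i) controls $W$ uniformly on the event as $N\to\infty$ and then $\delta\downarrow0$, since it holds along arbitrary sequences. Lemma \ref{lem:vol} gives the volume of the event. Hence, for every $\xi\in\cX$,
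\begin{equation}\label{localup}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1N\log\PP_N(|T_N-\xi|<\delta)\le-\cI(\xi).
\end{equation}
If $b>0$ and $0<\kappa<\rho$, the same two lemmas give
\begin{equation}\label{locallow}
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac1N\log\PP_N(|T_N-\xi|<\delta)\ge-\cI(\xi).
\end{equation}

\paragraph{Boundary points ---}
Let $\nu'\in\cM$ be the product of $p_0$ and the probability measure proportional to $z^\sigma e^{-v^2}dm$. Write $\xi'=(Q',\kappa',t')=\nu'(T)$. By (A3) we have $Q'_{22}>0$, and we can fix $z$ small enough that $0<\kappa'<\rho$. Also $\Sigma(\xi')\ge\Ent(\nu')>-\infty$.

Take any $\xi\in\cX$ with $\cI(\xi)<\infty$, so that $\kappa\le\rho$. The bound \eqref{locallow} applies to
\[
\xi_\eps=(1-\eps)\xi+\eps\xi',\qquad 0<\eps<1 .
\]
By concavity of $\Sigma$ and Lemmas \ref{lem:J}(ii) and \ref{lem:det}(ii), $\cI(\xi_\eps)\le\cI(\xi)+O(\eps)$. Every ball around $\xi$ contains a ball around $\xi_\eps$ for small $\eps$. So \eqref{locallow} holds on all of $\cX$. In particular $\cI\ge0$.

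\paragraph{Conclusion ---}
The bound \eqref{locallow} gives the lower bound for open sets. The bound \eqref{localup} and a finite covering give the upper bound for compact sets. Exponential tightness (Lemma \ref{lem:tight}) extends it to closed sets and shows that $\cI$ has compact sublevel sets \cite[Lemma 1.2.18]{DZ}. The contraction principle \cite[Theorem 4.2.1]{DZ}, applied to $\xi\mapsto t$, gives the rate function $I_\psi(t)=\inf_{Q,\kappa}\cI(Q,\kappa,t)$ for $\Psi_N$. \qed

\section{Proof of Theorem \ref{thm:zero}}

The function $\cI$ has infimum zero and compact sublevel sets. It therefore has a zero, and the zeros of $I_\psi$ are the last components of the zeros of $\cI$. Fix a zero $\xi=(Q,\kappa,t)$.

\paragraph{The zero is not on the boundary ---}
Suppose that $\kappa=0$, or $\kappa=1$, or $Qk=0$ for some $k\in\R^2\setminus\{0\}$. Let $\chi$ be $\sigma$, $1-\sigma$ or $(k\cdot\zeta)^2$ respectively. It is nonnegative, and it is an affine function of $T$ that vanishes at $\xi$.

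The function $\chi$ does not vanish $\nu'$-almost everywhere. In the first two cases this follows from (A3). In the third, $\Gamma$ would be a line through $(x_0,0)$ for $p_0$-almost every $x_0$. By (A3) this line is neither horizontal nor vertical. So $f$ would be quadratic and $p_0$ a point mass, which is excluded. Choose $\delta>0$ such that $B=\{\chi>\delta\}$ has $\nu'(B)>0$.

By \eqref{envelope} there are $\nu_j\in\cM$ with $\nu_j(T)\to\xi$ and $\Ent(\nu_j)\to\Sigma(\xi)$. Markov's inequality gives $\nu_j(B)\to0$. For the mixture $\bar\nu_j=(1-\eps)\nu_j+\eps\nu'$,
\[
\Ent(\bar\nu_j)=(1-\eps)\big[\Ent(\nu_j)+\KL(\nu_j\|\bar\nu_j)\big]+\eps\big[\Ent(\nu')+\KL(\nu'\|\bar\nu_j)\big].
\]
By data processing, $\KL(\nu'\|\bar\nu_j)\ge-\nu'(B)\log\bar\nu_j(B)-\log2$. Since $\limsup_j\bar\nu_j(B)\le\eps$, we obtain
\[
\Sigma(\xi_\eps)\ge\Sigma(\xi)+\nu'(B)\,\eps\log(1/\eps)-O(\eps).
\]
The terms $J$ and $h$ decrease by at most $O(\eps)$. Thus $\cI(\xi_\eps)<0$ for small $\eps$, which is impossible. Hence $Q\succ0$ and $0<\kappa<1$.

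\paragraph{The zero solves the fixed point equations ---}
Let $V$ be the positive root of $\kappa(1-\kappa)a+(1-2\kappa)cV-bV^2=0$. Put
\[
A_1=\frac\kappa V,\quad A_2=\frac{1-\kappa}V,\quad k_1=\binom{A_1}{1},\quad k_2=\binom{A_2}{-1},\quad r_i=\sqrt{k_i^TQk_i},\quad\tau_i=\frac{r_i^2}{A_i^2}.
\]
The equation for $V$ says that $k_1^TQk_2=0$. Since $V(k_1+k_2)=(1,0)^T$ and $|\det(k_1,k_2)|=1/V$,
\begin{equation}\label{ident}
a=V^2(r_1^2+r_2^2),\qquad\det Q=V^2r_1^2r_2^2 .
\end{equation}

Let $L^{(i)}=k_ik_i^T/r_i^2$, so that $\tr(L^{(i)}Q)=1$. In \eqref{Sigma} choose $(L,z,\ell)=(L^{(1)},A_1,0)$. The variable $A_1x+s$ parametrizes $\Gamma$, and its differential is $A_1dx+ds$. So the inner integral is Gaussian and equals $\sqrt{2\pi}\,r_1$. In \eqref{J} choose $L^{(2)}\in\cL$, for which $P_L(\lambda)=(\lambda+A_2)^2/r_2^2$. In \eqref{h} choose $z=1/A_2$. Using \eqref{ident}, we get
\begin{align*}
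\Sigma(\xi)&\le\tfrac12+\tfrac12\log(2\pi r_1^2)-\kappa\log A_1,\\
J(Q)&\le-\tfrac12-\tfrac12\log(2\pi r_1^2)-\log V-\int\log(\lambda+A_2)\,d\mu,\\
h(\kappa)&\le\kappa\log A_1+\log V+\int\log(\lambda+A_2)\,d\mu .
\end{align*}
The right sides sum to zero, and so do the left sides. All three choices are therefore minimizers.

Differentiating in $z$ in \eqref{h} gives $\int\lambda(\lambda+A_2)^{-1}d\mu=\kappa$, that is, $\int(\lambda+A_2)^{-1}d\mu=V$. Differentiating in $L_{11}$ in \eqref{J} gives $a=\int(r_2^2+\Delta\lambda)(\lambda+A_2)^{-2}d\mu$.

In \eqref{Sigma}, the normalized integrand is the conditional law given $X_0$ of $(\hat X,A_1(Y-\hat X),\sigma)$, where $\PP(\sigma=1\mid X_0,Z)=\prox'_{f/A_1}(Y)$. Under this law $|T|\le C(1+X_0^2+Z^2)$. Moving the multipliers adds to the objective the quantity
\[
u\cdot\xi+\E\log\E[e^{-u\cdot T}\mid X_0],
\]
where $u$ is an arbitrary vector. For $u$ near $0$, the inner logarithm is convex and smooth in $u$, and bounded in absolute value by $C(1+X_0^2)$. We may thus differentiate under the expectation, and find $\xi=\E T$. This gives $\kappa=\E\prox'_{f/A_1}(Y)$, $a=\E(\hat X-X_0)^2$ and $t=t_*$. With \eqref{ident}, all of \eqref{SE} holds.

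\paragraph{Uniqueness of the fixed point ---}
We compare two solutions in a space of random variables, in the spirit of \cite{BK}. Given a solution of \eqref{SE}, put $r_i=A_i\sqrt{\tau_i}$ and $\alpha_i=Vr_i$. Let $\lambda\sim\mu$ and $\bar Z,G\sim\mathcal N(0,1)$ be independent, and define
\[
e=\hat X-X_0,\quad s=r_1Z-A_1e,\qquad
\bar e=\frac{r_2\bar Z+\sqrt{\Delta\lambda}\,G}{\lambda+A_2},\quad\bar s=\sqrt{\Delta\lambda}\,G-\lambda\bar e=A_2\bar e-r_2\bar Z .
\]
Equations \eqref{SE} and Gaussian integration by parts give $\E eZ=\alpha_1$, $\E\bar e\bar Z=\alpha_2$ and $\E e^2=\E\bar e^2=\alpha_1^2+\alpha_2^2$. So there are unit vectors $U\perp Z$ and $\bar U\perp\bar Z$ in $L^2$ such that
\begin{align*}
e&=\alpha_1Z+\alpha_2U,& s&=A_2\alpha_1Z-A_1\alpha_2U,\\
\bar e&=\alpha_1\bar U+\alpha_2\bar Z,&\bar s&=A_2\alpha_1\bar U-A_1\alpha_2\bar Z .
\end{align*}
Build a second solution, marked with primes, from the same $X_0,Z,\lambda,\bar Z,G$. Set
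\[
D=(\alpha_1-\alpha_1')(A_2\alpha_1-A_2'\alpha_1')-(\alpha_2-\alpha_2')(A_1\alpha_2-A_1'\alpha_2').
\]
Since $s\in\partial f(X_0+e)$ and $\partial f$ is monotone, expanding gives
\begin{align*}
0\le\E(e-e')(s-s')&=D-(A_1+A_1')\alpha_2\alpha_2'(1-\E UU')\le D,\\
-\E\lambda(\bar e-\bar e')^2=\E(\bar e-\bar e')(\bar s-\bar s')&=D+(A_2+A_2')\alpha_1\alpha_1'(1-\E\bar U\bar U')\ge D .
\end{align*}
Hence $\bar e=\bar e'$ almost surely on $\{\lambda>0\}$. Comparing the coefficients of $G$ and $\bar Z$ gives $A_2=A_2'$ and $r_2=r_2'$. Then \eqref{SE1} gives $V=V'$ and $A_1=A_1'$, and \eqref{SE2} gives $\tau_1=\tau_1'$.

So $t_*$ is the only zero of $I_\psi$. The last assertions follow from Theorem \ref{thm:ldp} and the Borel--Cantelli lemma. \qed

\section{A note on the assumptions}

Convergence of the spectrum as a set cannot be removed from Theorem \ref{thm:ldp}. A sequence alternating between the two designs with $\mu=\delta_1$ in Section \ref{sec:appl} has no large deviation principle. For the exponential concentration in Theorem \ref{thm:zero}, when $f$ has a unique minimizer, it can be replaced by $\sup_N\lambda_1<\infty$. Indeed, every subsequence then has a further subsequence satisfying (A2), our proofs apply along subsequences, and $t_*$ does not depend on $K$.

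We do not treat noiseless observations, or penalties without a unique minimizer when $0\in K$. In the latter case $\bx^*$ need not be well defined. For instance, if $\bC$ is singular and $f$ is minimal on an interval, then \eqref{problem} has several solutions with positive probability.

\appendix

\section{Proof of Proposition \ref{prop:law}}\label{app:law}

\paragraph{Invertible spectrum ---}
The objective is strongly convex. Hence the Lipschitz map
\[
\bv\mapsto\bC(\eta(\bv)-\bx_0)+\bv-\eta(\bv)
\]
is a bijection of $\R^N$. By \eqref{KKT} it sends $\bx^*+\bs^*$ to a vector of law $\mathcal N(0,\Delta\bC)$. Let $\mathbf D=\mathrm{diag}(\eta'(v_i))$. By multilinearity in the columns, the Jacobian determinant is almost everywhere
\[
\det(\bC\mathbf D+\Id-\mathbf D)=\sum_S\det\bC_{SS}\prod_{i\in S}\eta'(v_i)\prod_{i\notin S}(1-\eta'(v_i))\ge0 .
\]
The area formula for Lipschitz maps, followed by an average over $\bO$, gives the claimed law with $W$ as in \eqref{W1}.

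To obtain \eqref{W2}, expand the Gaussian exponent:
\[
\phi_{\Delta\bC}(\bC\be+\bs)=\phi_{\Delta\Lambda}(\bO\bs)\exp\big(-Nc/\Delta-\be^T\bC\be/(2\Delta)\big).
\]
The vector $\bu$ is distributed as the direction of a $\mathcal N(0,\Lambda)$ vector. Its density with respect to the uniform law is therefore $(\det\Lambda)^{-1/2}(\bu^T\Lambda^{-1}\bu)^{-N/2}$. Since $\bu^T\Lambda^{-1}\bu=\Delta/q$, the ratio of $\phi_{\Delta\Lambda}(\|\bs\|\bu)$ to this density is $(2\pi q)^{-N/2}e^{-Nb/(2q)}$. This proves \eqref{W2}.

\paragraph{Uniqueness for a singular spectrum ---}
Let $\bC$ have rank $r<N$. For large $N$ this forces $0\in K$. So $f$ has a unique minimizer $x^\flat$, and by convexity
\begin{equation}\label{coercive}
f(x)-f(x^\flat)\ge|x|/C-C .
\end{equation}
Thus a solution exists. For uniqueness we use a general position argument, as in \cite{Tib}.

All solutions have the same $\bF\bx$, hence the same $\bs^*$, which lies in the range of $\bC$. Let $\mathcal S$ be the set of $s$ for which $\{x:s\in\partial f(x)\}$ has more than one point. It is countable and does not contain $0$. The difference of two distinct solutions is a nonzero vector of $\ker\bC$. Almost surely, every such vector has at least $r+1$ nonzero entries. In that case $\bs^*$ has $r+1$ entries in $\mathcal S$.

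Fix a set $E$ of $r+1$ indices and a vector in $\mathcal S^E$. The projection of the range of $\bC$ on $\R^E$ is a proper subspace with a rotationally invariant law. It contains the fixed nonzero vector with probability zero. A countable union proves uniqueness.

\paragraph{The law for a singular spectrum ---}
Replace $\Lambda$ by $\Lambda+\eps\Id$ in \eqref{reduced}, keeping $\bO$ and $\bG$. By \eqref{coercive} the solutions stay bounded as $\eps\downarrow0$. Each limit point minimizes \eqref{reduced}, by lower semicontinuity. So the solutions and their subgradients converge almost surely to $(\bx^*,\bs^*)$.

In \eqref{W2} we have $(2\pi q)^{-N/2}e^{-Nb/(2q)}\le(2\pi eb)^{-N/2}$. The pair $(q,\bu)$ converges almost surely as $\eps\downarrow0$, and the conditional law of $\bO$ is weakly continuous in $\bu$. Hence the densities converge to $W$, pointwise and locally boundedly on $\{\bs\ne0\}$. Testing against continuous functions with compact support identifies the law on this open set. Finally, $\bs^*=0$ forces $\bx^*=x^\flat\mathbf 1$, and then \eqref{KKT} has probability zero. \qed

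\section{Main lemmas}

\subsection{Proof of Lemma \ref{lem:J}}\label{app:J}

\paragraph{Regularity ---}
We have $G_N\le-\frac12\log(2\pi eb)$. Since $q\le C$ and $\E q\ge1/C$, the variable $q$ stays in a fixed compact subset of $(0,\infty)$ with probability bounded below. So $G_N$ is locally bounded, uniformly in $N$. It is convex in $b$, and its derivatives in $\beta$ and $\gamma$ are bounded by $C(|\beta|+|\gamma|)$. Therefore $G_N$ is locally Lipschitz on $\{b>0\}$, uniformly in $N$. Averaging over $\bu'\to-\bu'$ and using $\cosh\ge1$ also gives
\begin{equation}\label{sym1}
G_N(b,\beta,\gamma)\ge G_N(b,\beta,0)-C\gamma^2 .
\end{equation}

If $0\notin K$, the exponent in \eqref{W1} is a quadratic form in $(\be,\bs)$ of bounded norm, and $\frac1N\log\det\Lambda$ is bounded. So $J_N$ is locally bounded and locally Lipschitz in $Q^{1/2}$ on $\{Q\succeq0\}$, uniformly in $N$. Realize $Q+Q'$ by $(\be,\bs)\pm(\be',\bs')$, where the two pairs span orthogonal spaces. Averaging over the sign gives
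\begin{equation}\label{sym2}
J_N(Q+Q')\ge J_N(Q)-C\tr Q' .
\end{equation}

In all cases the $J_N$ are equicontinuous on $\cQ$. For (i) it thus suffices to prove $J_N(Q)\to J(Q)$ for $Q\succ0$, which we do below.

Part (ii) then follows by passing to the limit in these bounds. If $Q\succ0$, the coordinates $(b,\beta,\gamma)$ move by $O(\eps)$. If $b>0$ and $\gamma=0$, then $b,\beta$ and $\gamma^2$ move by $O(\eps)$, and we use \eqref{sym1}. If $b=0$, we use \eqref{sym2} and the Lipschitz bound in $Q^{1/2}$.

\paragraph{Gaussian tilts ---}
Fix $Q\succ0$. For $\lambda>0$ let
\[
\Xi_\lambda=\frac1\Delta\begin{pmatrix}\lambda&1\\1&1/\lambda\end{pmatrix},\qquad\text{so that}\qquad P_L(\lambda)=\Delta\lambda\det(L+\Xi_\lambda).
\]
The conditions defining $\cL$ say that $L+\Xi_\lambda\succ0$ at $\lambda>0$, and that $L_{11}>0$ at $\lambda=0$. If $K=\{\lambda\}$, then $\Lambda-\lambda\Id\to0$ in norm. In that case both $\lim J_N(Q)$ and \eqref{J} equal $-\frac12\log(2\pi\Delta\lambda)-\frac12\tr(\Xi_\lambda Q)$. So we may assume $\lambda_1-\lambda_N\ge1/C$.

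Define $\cL_N$ like $\cL$, with $\{\lambda_j\}$ in place of $K$. Let $\Phi_N(L)=\tr(LQ)-\int\log P_L\,d\mu_N$, and let $\Phi$ be the same expression with $\mu$.

Consider the $\sigma$-finite measure under which $\be$ is Lebesgue distributed and $\bs=-\Lambda\be+\sqrt\Delta\Lambda^{1/2}\bG$. Its average over simultaneous rotations of $\be$ and $\bs$ is $W(\be,\bs,\emptyset)\,d\be\,d\bs$. For invertible $\Lambda$ this is \eqref{W1}, and the singular case follows by the limit used in Appendix \ref{app:law}.

Write $\zeta_j=(e_j,s_j)^T$ and $\hat Q=\frac1N\sum_j\zeta_j\zeta_j^T$. For $L\in\cL_N$, multiply the unrotated measure by $e^{-N\tr(L\hat Q)/2}$. The result has mass $\prod_j(2\pi/P_L(\lambda_j))^{1/2}$. Under its normalization $\PP^L$, the $\zeta_j$ are independent centered Gaussian vectors. Their covariances are $R_j=(L+\Xi_{\lambda_j})^{-1}$, or $R_j=\mathrm{diag}(1/L_{11},0)$ if $\lambda_j=0$.

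By Wishart's formula, $\hat Q$ maps Lebesgue measure to $c_N(\det\hat Q)^{(N-3)/2}d\hat Q$, where $c_N^{1/N}\to2\pi e$. With the equicontinuity of $J_N$, this gives, uniformly for bounded $L\in\cL_N$,
\begin{equation}\label{tilt}
\frac1N\log\PP^L(|\hat Q-Q|<\delta)=J_N(Q)+\tfrac12\log(2\pi\det Q)+1-\tfrac12\Phi_N(L)+o(1),
\end{equation}
where $o(1)$ vanishes as $N\to\infty$ and then $\delta\downarrow0$.

A fixed $L\in\cL$ belongs to $\cL_N$ for large $N$, and $\Phi_N(L)\to\Phi(L)$. The left side of \eqref{tilt} is nonpositive, so $\limsup J_N(Q)\le J(Q)$.

\paragraph{Lower bound ---}
On $\cL_N$ we have $L\succ-\Xi_{\lambda_1}\succeq-C\,\Id$ and $P_L(\lambda_j)\le C(1+\|L\|^2)$. Hence $\Phi_N(L)\ge\|L\|/C-C$. Also $\Phi_N(\Id)\le C$, and $\Phi_N\to\infty$ at the boundary of $\cL_N$. So $\Phi_N$ has a minimizer $L_N$, which is bounded in $N$. At this minimizer $\frac1N\sum_jR_j=Q$.

The smaller eigenvalue of each $R_j$ is at most $C$. This is clear if $\lambda_j=0$. Otherwise the constraints at $\lambda_N$ and at $\lambda_1$ give
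\[
(R_j^{-1})_{11}>\frac{\lambda_j-\lambda_N}\Delta,\qquad(R_j^{-1})_{22}>\frac1\Delta\Big(\frac1{\lambda_j}-\frac1{\lambda_1}\Big),
\]
and one of the two right sides is at least $1/C$.

Diagonalizing $R_j$, write $\zeta_j=g_jy_j+g_j'y_j'$ with independent standard normal $g_j,g_j'$ and deterministic $y_j,y_j'\in\R^2$. We may take $|y_j'|\le C$, and we have $\sum_j|y_j|^2\le CN$. At most $C\sqrt N$ indices have $|y_j|^2>\sqrt N$. Condition on $g_j\in[1,1+1/N]$ for these indices. This event has probability $e^{-O(\sqrt N\log N)}$. Given it, $\hat Q$ has mean $Q+O(1/N)$, and its entries have variance $O(N^{-1/2})$. So the left side of \eqref{tilt} tends to zero for $L=L_N$.

It remains to show that $\liminf\Phi_N(L_N)\ge\inf_\cL\Phi$. Pass to a subsequence with $L_N\to L$. By Hausdorff convergence, $L+\Xi_\lambda\succeq0$ for positive $\lambda\in K$, and $L_{11}\ge0$ if $0\in K$. Thus $L+\eps\Id\in\cL$ for $\eps>0$. Adding $\eps\Id$ to $L_N$ increases each $P_{L_N}(\lambda_j)$, so
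\[
\Phi_N(L_N)+\eps\tr Q\ge\Phi_N(L_N+\eps\Id)\longrightarrow\Phi(L+\eps\Id)\ge\inf_\cL\Phi .
\]
Letting $\eps\downarrow0$ proves (i).

\paragraph{Proof of (iii) ---}
Condition on $\bg$ in \eqref{GN}. Let $\Pi$ project on an $(n-1)$-dimensional subspace that is orthogonal to $\bu$ and lies in the span of the first $n$ coordinate vectors. Then $\|\Lambda^{1/2}(\beta\bu+\gamma\bu')\|^2\ge\lambda_*\gamma^2\|\Pi\bu'\|^2$. Write $\bu'=\bZ/\|\bZ\|$, with $\bZ$ standard Gaussian in $\bu^\perp$. The event $\|\bZ\|^2\le2N$ is independent of $\bu'$ and has probability at least $1/2$. With $y=\lambda_*\gamma^2/(2\Delta)$, we obtain
\[
\E e^{-Ny\|\Pi\bu'\|^2}\le2\,\E e^{-y\|\Pi\bZ\|^2/2}=2(1+y)^{-(n-1)/2}.
\]

Next, $p(\bs)=\E[(2\pi q)^{-N/2}e^{-\|\bs\|^2/(2q)}]$ is a radially decreasing probability density. Under it, the squared norm has the law of $\Delta\bG^T\Lambda\bG$. For $\|\bs\|^2=Nb$, restricting an integral to the ball of radius $\|\bs\|$ gives
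\[
\prod_j\Big(1+\frac{\Delta\lambda_j}b\Big)^{-1/2}=\int p(\bs')e^{-\|\bs'\|^2/(2b)}d\bs'\ge p(\bs)\,(2\pi b)^{N/2}\,\PP(\chi^2_N\le N).
\]
The last probability is bounded below. The two displays give \eqref{crude}. \qed

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}

Write $\det_\cH\bC$ for the determinant of the compression of $\bC$ to a subspace $\cH$, and $\mathsf e_j$ for the elementary symmetric polynomials. We use two facts.
\begin{itemize}
\item If $\cH'\subset\cH$ has codimension two, Fischer's inequality gives $\det_\cH\bC\le\lambda_1^2\det_{\cH'}\bC$.
\item If $\bB$ is symmetric on a space of dimension $N-2$, and $\cH$ is a uniform $j$-dimensional subspace, then $\E\det_\cH\bB=\mathsf e_j(\bB)/\binom{N-2}j$. Indeed, the principal minors of order $j$ sum to $\mathsf e_j(\bB)$ in every orthonormal basis.
\end{itemize}
Let $k=|S|$, and let $\cP$ be a plane containing $\be$ and $\bs$. Call \emph{weight} the factor that multiplies $\det\bC_{SS}$ in \eqref{W1} or \eqref{W2}. We condition on the restriction of $\bO$ to $\cP$, and also on $\bg$ in \eqref{W2}. This fixes the weight, and $\bO$ maps $\cP^\perp$ to $(\bO\cP)^\perp$ by a uniform isometry.

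\paragraph{Upper bound ---}
If $k<2$, the determinant is bounded, and $h(0)=0$. Otherwise choose a $(k-2)$-dimensional subspace of $\R^S\cap\cP^\perp$. By the two facts and eigenvalue interlacing, the conditional mean of $\det\bC_{SS}$ is at most
\[
\lambda_1^2\,\mathsf e_{k-2}(\Lambda)\Big/\binom{N-2}{k-2}\le\lambda_1^2\,z^{2-k}\prod_j(1+z\lambda_j)\Big/\binom{N-2}{k-2}\qquad\text{for all }z>0 .
\]
The mean of the weight is $e^{NJ_N}$. Lemma \ref{lem:J}(i) and optimization over $z$ give the upper bound.

\paragraph{Lower bound ---}
Let $b>0$ and $0<\kappa<\rho$. We use \eqref{W2}, with $\bO\cP=\mathrm{span}(\bu,\bu')$. Put $D=\det_{\bO\cP}\Lambda$, and choose $\cH\supset\R^S+\cP$ of dimension $k+2$.

If $D>0$, let $\bB$ be the Schur complement of $\Lambda$ on $(\bO\cP)^\perp$. The matrix $0\oplus\bB$ is $\Lambda$ minus a positive semidefinite matrix of rank two. So the $j$-th largest eigenvalue of $\bB$ is at least $\lambda_{j+2}$. Moreover $\det_\cH\bC=D\det_{\bO(\cH\cap\cP^\perp)}\bB$. Hence the conditional mean of $\det\bC_{SS}$ is at least
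\begin{equation}\label{detlow}
\lambda_1^{-2}\,D\;\mathsf e_k(\lambda_3,\dots,\lambda_N)\Big/\binom{N-2}k .
\end{equation}
This bound is trivial if $D=0$.

We show that $D$ costs only a polynomial factor. Write $D=(\bu^T\Lambda\bu)\,(\bu')^T\bB_1\bu'$, where $\bB_1=\Lambda-\Lambda\bu\bu^T\Lambda/(\bu^T\Lambda\bu)$. This matrix satisfies $0\preceq\bB_1\preceq\lambda_1\Id$, $\bB_1\bu=0$ and $\tr\bB_1\ge\tr\Lambda-\lambda_1$. By Cauchy--Schwarz,
\[
\bu^T\Lambda\bu=\frac{\bg^T\Lambda^2\bg}{\bg^T\Lambda\bg}\ge\frac q\Delta\ge\frac{e^{-1/(2q)}}{2\Delta}.
\]
Let $\bu''$ be a uniform unit vector orthogonal to $\bu$ and $\bu'$, and put $\tilde\bu=\cos(1/N)\bu'+\sin(1/N)\bu''$. The pair $(\bg,\tilde\bu)$ has the law of $(\bg,\bu')$. Replacing $\bu'$ by $\tilde\bu$ changes the weight by a bounded factor, while
\[
\E_{\bu''}\big[\tilde\bu^T\bB_1\tilde\bu\big]\ge\sin^2(1/N)\,\frac{\tr\Lambda-2\lambda_1}{N-2}\ge\frac1{CN^2}.
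\]
Using the Lipschitz bound on $G_N$ in the last step, we get
\[
\E_\bs[\text{weight}\cdot D]\ge\frac{e^{-Nc/\Delta+NG_N(b+1/N,\beta,\gamma)}}{CN^2}\ge\frac{e^{NJ_N}}{CN^2}.
\]

Finally, choose $z_N$ with $\sum_{j\ge3}z_N\lambda_j/(1+z_N\lambda_j)=k$. Since $0<\kappa<\rho$, it exists for large $N$ and converges to the minimizer in \eqref{h}. The ratio
\[
z_N^k\,\mathsf e_k(\lambda_3,\dots,\lambda_N)\Big/\prod_{j\ge3}(1+z_N\lambda_j)
\]
is the probability that a sum of independent Bernoulli variables with mean $k$ equals $k$. When the mean of such a sum is an integer, it is a mode \cite{Dar}. So the ratio is at least $1/N$. Inserting this in \eqref{detlow} proves (i).

\paragraph{Proof of (ii) ---}
The function $h+H$ is an infimum of affine functions, hence concave and upper semicontinuous. Letting $z\to\infty$ shows that $h=-\infty$ on $(\rho,1]$, and that $h(1)=\int\log\lambda\,d\mu$. For $y\in[0,1]$,
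\[
\log(1+z\lambda)\ge H(y)+y\log(z\lambda).
\]
Taking $y=(\kappa/\rho_*)\mathbf 1\{\lambda>\lambda_*\}$ gives, for $\kappa\le\rho_*$,
\[
h(\kappa)\ge\rho_*H(\kappa/\rho_*)-H(\kappa)+\kappa\log\lambda_* .
\]
This proves finiteness on $[0,\rho)$. The right side is $O(\kappa)$, which proves the last claim at $\kappa=0$. Taking $y=\kappa$ gives $h(\kappa)\ge\kappa h(1)$, which proves it at $\kappa=1$. At $0<\kappa<1$ it follows from concavity of $h+H$ and smoothness of $H$. \qed

\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}

This is a form of Cram\'er's theorem. The upper bound uses the entropy argument of \cite{Cs}.

\paragraph{Duality ---}
For a vector $u$, put $F(u)=\int p_0(dx_0)\log\int e^{-u\cdot T}dm$. The inner logarithm is at least $-C(1+x_0^2)$, so $F>-\infty$. Since $|\zeta|^2\ge(v-x_0)^2/2$, the value of $F$ is finite when $u\cdot T=|\zeta|^2$. By definition, $\Sigma(\xi)=\inf_u\{u\cdot\xi+F(u)\}$.

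Let $\cM_0\subset\cM$ consist of the measures with bounded density and with $v$ bounded. Both classes are convex. For either class,
\[
\sup_\nu\{\Ent(\nu)-u\cdot\nu(T)\}=F(u).
\]
Jensen's inequality gives $\le$. For $\ge$, take a conditional density supported on $\{|v|\le R\}$, proportional to $e^{-u\cdot T}$ if $|x_0|\le R'$ and constant otherwise. Then let $R'\to\infty$, and afterwards $R\to\infty$.

By the Fenchel--Moreau theorem, $\Sigma$ is the upper semicontinuous envelope of the concave function $\xi\mapsto\sup\{\Ent(\nu):\nu(T)=\xi\}$. This proves \eqref{envelope}, both for $\cM$ and for $\cM_0$.

\paragraph{Upper bound ---}
By (A1), we can couple $X_0$ with a uniform index $i\in\{1,\dots,N\}$ so that $\E(X_0-x_{0,i})^2\to0$. The set $B=\{|T_N-\xi|<\delta\}$ is bounded. Suppose it has positive measure, and let $\varrho_1,\dots,\varrho_N$ be the marginal densities of $m^{\otimes N}$ conditioned on $B$. Subadditivity of entropy gives
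\[
\log m^{\otimes N}(B)\le-\sum_j\int\varrho_j\log\varrho_j\,dm .
\]
Given $(X_0,i)$, draw $\omega$ from $\varrho_i$, and let $\nu$ be the law of $(X_0,\omega)$. By concavity of entropy, the right side above is at most $N\Ent(\nu)$. The second moments of $\nu$ are bounded in $N$. The Lipschitz condition in $x_0$ and Cauchy--Schwarz then give $|\nu(T)-\xi|\le\delta+o(1)$. Now apply \eqref{envelope}.

\paragraph{Lower bound ---}
Take $\nu\in\cM_0$ with density $\varrho$ and $|\nu(T)-\xi|<\delta$. With the same coupling, set $\varrho_j(\omega)=\E[\varrho(X_0,\omega)\mid i=j]$. Draw independent $\omega_j$ with these densities. Then $\E T_N\to\nu(T)$. By concavity, $-\frac1N\sum_j\E\log\varrho_j(\omega_j)\ge\Ent(\nu)$.

The variables $\log\varrho_j(\omega_j)$ have bounded variance, because the densities are uniformly bounded and supported on a fixed set of finite measure. The variance of $T_N$ is at most $CN^{-2}\sum_j(1+x_{0,j}^2)^2$. It tends to zero, since (A1) implies $\max_jx_{0,j}^2=o(N)$. By Chebyshev's inequality,
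\[
m^{\otimes N}(B)\ge\E\Big[\mathbf 1_B\prod_j\varrho_j(\omega_j)^{-1}\Big]\ge e^{N\Ent(\nu)-o(N)} .
\]
Now apply \eqref{envelope} for $\cM_0$. \qed

\subsection{Proof of Lemma \ref{lem:tight}}\label{app:tight}

Here $a,b,c$ refer to $(\bx^*,\bs^*)$, and $\be^*=\bx^*-\bx_0$. Since $|\Psi_N|\le C(1+a+b)$, it suffices to bound $a$ and $b$ from above, and to bound $b$ from below when $0\in K$.

\paragraph{Strongly convex objective ---}
Suppose that $0\notin K$ or that $f$ is strongly convex. Let $\sigma_f\ge0$ be a modulus of strong convexity of $f$, so that $\lambda_N+\sigma_f\ge1/C$. Fix $(\bar x,\bar s)\in\Gamma$. Monotonicity of $\partial f$ and \eqref{KKT} give
\[
(\lambda_N+\sigma_f)\|\bx^*-\bar x\mathbf 1\|\le\big\|\sqrt\Delta\,\bC^{1/2}\bG-\bC(\bar x\mathbf 1-\bx_0)-\bar s\mathbf 1\big\| .
\]
Hence $a+b\le C(1+\|\bG\|^2/N)$. This proves the second claim. With the chi-square tail bound, it also proves the first when $0\notin K$.

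\paragraph{A priori bounds ---}
Now let $0\in K$, and let $x^\flat$ be the minimizer of $f$. Put $\mathbf r=\sqrt\Delta\bG-\bC^{1/2}\be^*$, so that $\bs^*=\bC^{1/2}\mathbf r$ and $Nc=\mathbf r\cdot\bC^{1/2}\be^*$. Outside an event of probability $e^{-2AN}$ we have $\|\bG\|^2\le CN$, where constants may depend on $A$. Compare the values of \eqref{reduced} at $\bx^*$ and at $x^\flat\mathbf 1$, and use \eqref{coercive}. This gives $\|\mathbf r\|^2\le CN$ and
\begin{equation}\label{apriori}
\|\bx^*\|_1\le CN,\qquad b\le C,\qquad|c|\le C .
\end{equation}

\paragraph{Small $b$ ---}
Suppose $b\le\delta$. The set $E=\{i:(s_i^*)^2>2\delta N/n\}$ has at most $n/2$ elements. Because $x^\flat$ is the only minimizer, $x\to x^\flat$ as $s\to0$ along $\Gamma$. So $|x_i^*-x^\flat|$ is uniformly small for $i\notin E$ when $\delta$ is small.

Let $\Pi$ project on the top $n$ eigenvectors of $\bC$. Then $\|\Pi\mathbf r\|^2\le N\delta/\lambda_*$. It follows that $\sqrt\Delta\,\Pi\bG$ is within distance $\eps(\delta)\sqrt N$ of the affine space
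\[
\Pi\bC^{1/2}(x^\flat\mathbf 1-\bx_0+\R^E),
\]
where $\eps(\delta)$ does not depend on $N$ and tends to $0$ with $\delta$. This space has codimension at least $n/2$ in the range of $\Pi$. Condition on $\bC$, use the bound on the Gaussian density, and take a union over all sets $E$. For small $\delta$ we obtain
\[
\PP(b\le\delta)\le2^N(C\eps(\delta))^{n/2}.
\]
Fix $\delta$ so that this is at most $e^{-2AN}$.

\paragraph{Large $a$ ---}
On the configurations that satisfy \eqref{apriori} and $b\ge\delta$, we have $\|\bv\|_1\le CN$. Their $m^{\otimes N}$-measure is therefore at most $C^N$. On this set $\gamma^2\ge a-C$. By \eqref{crude} and $\det\bC_{SS}\le C^N$, the part of the set where $a>R$ has probability at most $C^NR^{-(n-1)/2}$ for large $R$. This is below $e^{-2AN}$ once $R$ is large enough. \qed

\section{Tail of the LASSO error: proof of Theorem \ref{thm:tail}}\label{app:tail}

For (ii), Lemma \ref{lem:tight} gives $\PP(\mathrm{MSE}_N>t/2)\le e^{-Nt/C}$ for large $t$. The lower bound of Theorem \ref{thm:ldp} then gives $I(t)\ge t/C$.

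For (i), take $\psi=(x-x_0)^2$. Then $\Sigma(Q,\kappa,t)=-\infty$ unless $a=t$. When $a=t$, the multiplier $\ell$ can be absorbed in $L_{11}$, and we write $\Sigma(Q,\kappa)$. On $\Gamma$ we have $|s|\le\theta$ and $xs=\theta|x|$. The measure $m$ is $ds$ on the segment $x=0$, and $dx$ on the two half-lines $s=\pm\theta$.

\paragraph{Lower bound on $I$ ---}
By \eqref{envelope}, $\Sigma>-\infty$ forces $b\le\theta^2$ and $c\ge-\theta\,\E|X_0|$. In \eqref{Sigma} take $L_{11}=0$, $L_{12}=1/(2\Delta)$, $L_{22}=1/b$ and $z=1$. The inner integral is at most
\[
e^{\theta|x_0|/(2\Delta)}\Big(\sqrt{2\pi b}+\frac{4\Delta}\theta e^{-\theta^2/(2b)}\Big)\le C\sqrt b\;e^{\theta|x_0|/(2\Delta)} .
\]
So $\Sigma\le C+c/(2\Delta)+\frac12\log b$. Also $h\le C$, and \eqref{crude} gives
\[
J(Q)\le C-\frac c\Delta-\frac{1-\rho_*}2\log b-\frac{\rho_*}2\log(1+\gamma^2).
\]
Since $t=\gamma^2+c^2/b\le(\theta^2+c^2)(1+\gamma^2)/b$, we obtain
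\[
\Sigma+J+h\le C-\frac c{2\Delta}+\frac{\rho_*}2\log(\theta^2+c^2)-\frac{\rho_*}2\log t\le C-\frac{\rho_*}2\log t ,
\]
with constants independent of $(Q,\kappa)$. Letting $\lambda_*\downarrow0$ gives $\liminf I(t)/\log t\ge\rho/2$.

\paragraph{Upper bound on $I$ ---}
Let $(Q',\kappa')$ be the moments of the measure $\nu'$ of Section \ref{sec:ldp}. Here $Q'\succ0$, since $\Gamma$ is not a line. Put $a'=Q'_{11}$, $E_{11}=\mathrm{diag}(1,0)$, and $Q_t=Q'+(t-a')E_{11}$ for $t>a'$. The inner integral in \eqref{Sigma} diverges if $L_{11}<0$. Hence
\[
\Sigma(Q_t,\kappa')\ge\Sigma(Q',\kappa')>-\infty .
\]

Let $\Phi(L)=\tr(LQ')-\int\log P_L\,d\mu$. It is bounded below on $\cL$, because $J(Q')$ is finite. Since $0\in K$, every $L\in\cL$ has $P_L(0)=L_{11}>0$. Moreover $L+E_{11}\in\cL$, and $P_{L+E_{11}}\ge P_L$ on $K$. As $\mu(\{0\})=1-\rho$,
\[
-C\le\Phi(L+E_{11})\le\Phi(L)+a'+(1-\rho)\log L_{11}.
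\]
Therefore, for all $L\in\cL$,
\[
\tr(LQ_t)-\int\log P_L\,d\mu\ge(t-a')L_{11}-(1-\rho)\log L_{11}-C\ge(1-\rho)\log(t-a')-C .
\]
Since $\det Q_t\le Ct$, formula \eqref{J} gives $J(Q_t)\ge-\frac\rho2\log t-C$ for large $t$. Evaluating \eqref{rate} at $(Q_t,\kappa')$ gives $I(t)\le\frac\rho2\log t+C$. \qed

\end{document}
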